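# The cost of avoiding all ordinal violations in a completed pairwise comparison matrix: Sharp bounds for acyclic preferences of equal intensity

Claude

*Autonomous unpublished manuscript*

> "*[B]y improving the consistency among the pairwise comparisons we are able to make the PC matrix comply with COP*" [the condition of order preservation].
>
> Kułakowski et al. (2019, Section 6 of the arXiv version)

**Abstract.** Consider an incomplete pairwise comparison matrix whose known entries are given by a connected directed acyclic graph and share a common intensity. After the lexicographically optimal completion, the eigenvector and the logarithmic least squares weights are known to respect every given comparison. We show that this guarantee does not extend to the estimated comparisons: both weight vectors may contradict almost all entries of the completed matrix. We then determine the exact worst-case cost of such an extension, measuring inconsistency by the logarithm of the largest triad inconsistency. For either weighting method, there exists a completion without any ordinal violation that is at most 3/2 times as inconsistent as the optimal one. No weighting method achieves a smaller factor. If the rows of the completed matrix should be ordered by dominance, the best factor is 3.

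*Keywords*: directed acyclic graph; incomplete pairwise comparisons; lexicographically optimal completion; ordinal violation; triad inconsistency

***MSC* class**: 90B50, 91B08

***JEL* classification number**: C44, D71

## 1 Introduction

Priorities are often derived from incomplete pairwise comparisons in two stages: the missing entries are estimated, and a weighting method is applied to the completed matrix. If the given preferences contain no cycle, one expects the resulting ranking to respect them. However, the incomplete eigenvector and logarithmic least squares methods can fail to do so, even if all preferences have the same intensity (Csató and Rónyai, 2016).

Csató (2024) has found a remedy in this setting. The lexicographically optimal completion (Ágoston and Csató, 2024) minimises the inconsistency of the worst triad first. Combined with the eigenvector or the logarithmic least squares method, it never contradicts a known comparison. Csató and Bozóki (2026, Section 4) survey these results.

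That theorem says nothing about the estimated entries, although the weights are computed from them, too. A decision-maker who reads in the completed matrix that one item is better than another may well object if the ranking says the opposite. Hence our question: Can the guarantee be extended to the whole completed matrix, and how much additional inconsistency does this require?

We keep the assumptions of acyclicity and equal intensities, and measure inconsistency by the logarithm of the largest triad inconsistency. According to the main result, a factor of 3/2 over the minimum always suffices for a class of weighting methods that contains the two methods above. No smaller factor suffices for any weighting method (Theorem 1). The factor becomes 3 if the ranking should follow from row dominance, which is the argument used by Csató (2024) for the known entries (Theorem 2). In both cases, the worst case is also determined as a function of an upper bound on the minimal inconsistency.

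Near the minimum, violations can be widespread. Below the factor 7/6, a suitable graph forces any prescribed intransitive tournament into the completed matrix (Theorem 3). Under the lexicographically optimal completion, the share of violated pairs can be arbitrarily close to one (Theorem 4).

Ordinal violations have long been used to evaluate weighting methods (Golany and Kress, 1993). Faramondi et al. (2020) minimise them over the known entries, while Jandová et al. (2017) and Yuan et al. (2023) use ordinal requirements to fill in missing ones. Kułakowski (2015) and Kułakowski et al. (2019) show that entries exceeding the largest triad inconsistency are respected by the two standard methods. Furtado and Johnson (2025) minimise the largest triad inconsistency on chordal graphs, without ordinal constraints. We are not aware of an earlier bound on the trade-off studied here.

Section 2 gives the definitions, Section 3 contains the results and their proofs, and Section 4 concludes.

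## 2 Preliminaries

A number $\alpha>1$ is fixed throughout, and the number of items is $n\ge 3$.

### 2.1 Pairwise comparison matrices and weighting methods

**Definition 1.** *Pairwise comparison matrix*: A positive $n\times n$ matrix $\mathbf B=[b_{ij}]$ is a *pairwise comparison matrix* if $b_{ij}b_{ji}=1$ for all $i,j$.

We identify $\mathbf B$ with the skew-symmetric matrix $\mathbf X=[x_{ij}]$, where $x_{ij}=\log_\alpha b_{ij}$.

**Definition 2.** *Inconsistency*: The *inconsistency* of $\mathbf X$ is
$$T(\mathbf X)=\max_{i,j,k}\,(x_{ij}+x_{jk}+x_{ki}).$$

Thus $\alpha^{T(\mathbf X)}$ is the largest triad inconsistency of $\mathbf B$, and the index of Koczkodaj (1993) equals $1-\alpha^{-T(\mathbf X)}$.

A *weighting method* assigns a positive vector $\mathbf w$ with unit sum to every pairwise comparison matrix. The *eigenvector method* takes the right Perron eigenvector (Saaty, 1977). The *logarithmic least squares method* takes the normalised geometric means of the rows (Crawford and Williams, 1985). We write $y_i=\log_\alpha w_i$.

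**Definition 3.** *Regular weighting method*: A weighting method is *regular* if it is continuous for each $n$, and
$$y_i-y_j>x_{ij}-\sigma\quad\text{for all } i,j \tag{1}$$
whenever $\sigma>0$ and $T(\mathbf X)\le\sigma$.

### 2.2 Directed graphs and optimal completions

A *CDAG* is a weakly connected directed acyclic graph $G=(N,E)$. As in Csató (2024), an arc $(i,j)$ means that the comparison of $i$ with $j$ is known to be $\alpha$. Comparisons of non-adjacent items are missing.

**Definition 4.** *Completion*: A *completion* of $G$ is a skew-symmetric matrix $\mathbf X$ with $x_{ij}=1$ for all $(i,j)\in E$. The minimum of $T$ over the completions is denoted by $\tau(G)$. A completion is *optimal* if it attains this minimum.

**Definition 5.** *Lexicographically optimal completion*: List the numbers $|x_{ij}+x_{jk}+x_{ki}|$, $i<j<k$, from the largest to the smallest. A completion is *lexicographically optimal* if it minimises this list lexicographically.

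This completion is optimal. It is also unique because $G$ is connected (Ágoston and Csató, 2024, Theorem 1).

**Definition 6.** *Route and circuit*: A *route* is a walk of at least one step in $G$ that may use arcs in either direction. If it has $f$ forward and $g$ backward steps, its *length* is $L=f+g$ and its *surplus* is $s=f-g$. A *circuit* is a closed route of length $L\ge3$ through $L$ distinct vertices.

### 2.3 The research question

**Definition 7.** *Ordinal violation*: A weight vector *violates* the pair $\{i,j\}$ in $\mathbf X$ if $\operatorname{sign}x_{ij}\ne\operatorname{sign}(w_i-w_j)$. A completion is *violation-free* for a weighting method if the weights derived from it violate no pair.

This is the notion used by Csató (2024), applied to all entries rather than only to the known ones. For a given weighting method, let $\tau^*(G)$ be the infimum of $T$ over the violation-free completions of $G$.

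**Definition 8.** *Row-ordered completion*: A completion is *row-ordered* if $x_{ij}\ge0$ implies $x_{ik}\ge x_{jk}$ for all $k$.

Definition 8 corresponds to the substitutability condition of Tversky and Russo (1969). In a row-ordered matrix, $x_{ij}=0$ means that rows $i$ and $j$ are identical, while $x_{ij}>0$ means that row $i$ dominates row $j$. Such a completion is therefore violation-free for every method that gives equal weights to identical rows and a higher weight to a dominating row. Both standard methods do so. Let $\tau^{**}(G)$ be the infimum of $T$ over the row-ordered completions.

We ask how large $\tau^*(G)$ and $\tau^{**}(G)$ can be compared to $\tau(G)$.

## 3 The main results

### 3.1 Auxiliary statements

We start from the result to be extended.

**Lemma 1.** *The lexicographically optimal completion of a CDAG satisfies $T\le1$. Its eigenvector and logarithmic least squares weights satisfy $w_i>w_j$ for every arc $(i,j)$.*

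*Proof.* This is Theorem 1 of Csató (2024), together with the bound established in its proof. ∎

A non-strict form of the next statement is due to Kułakowski (2015) and Kułakowski et al. (2019).

**Lemma 2.** *The eigenvector and the logarithmic least squares methods are regular.*

*Proof.* Both are continuous, the former because the Perron eigenvalue is simple. In both cases, $w_i/w_j$ is a mean of the $n$ ratios $b_{ik}/b_{jk}$ with positive weights. It is their arithmetic mean weighted by $b_{jk}w_k$ for the eigenvector method, and their geometric mean for the logarithmic least squares method. If $T\le\sigma$ and $\sigma>0$, each ratio is at least $b_{ij}\alpha^{-\sigma}$, and the ratio for $k=j$ is strictly larger. ∎

Our main tool decides whether a finite list of lower bounds is compatible with a given level of inconsistency. A bound $x_{ij}\ge c$ with $i\neq j$ is called a *link* from $i$ to $j$ of *value* $c$. A *chain* is a sequence of consecutive links. A closed chain of $L\ge2$ links is *simple* if it visits $L$ distinct items. The following criterion is a variant of the classical cycle condition for difference constraints. The related idea of counting forward and backward arcs on circuits appears in Minty (1962).

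**Lemma 3.** *Let $\sigma\ge0$, and let a finite list of links be given.*

*(a) Suppose that a skew-symmetric $\mathbf X$ with $T(\mathbf X)\le\sigma$ satisfies all links. Then a chain of $L$ links from $i$ to $j$ has total value at most $x_{ij}+(L-1)\sigma$, and a closed chain of $L$ links has total value at most $(L-2)\sigma$.*

*(b) If every simple closed chain of $L$ links has total value at most $(L-2)\sigma$, then such an $\mathbf X$ exists.*

*Proof.* (a) The first claim follows by induction from $x_{ij}+x_{jk}\le x_{ik}+\sigma$. For a closed chain, apply it to the first $L-1$ links and use skew-symmetry for the last one.

(b) Add a link of sufficiently negative value for each ordered pair that has none. Then keep only the largest value $c_{ij}$ for each ordered pair. The hypothesis remains true.

Consider the arrays $(z_{ij})_{i\ne j}$ with $z_{ij}\ge c_{ij}$ whose sum along every simple closed chain of $L$ links is at most $(L-2)\sigma$. They form a non-empty set, which is compact since $z_{ij}+z_{ji}\le0$. Choose an array with the largest sum of entries, and put $d_{ij}=\sigma-z_{ij}$. The constraints say that $d$ sums to at least $2\sigma$ on each simple closed chain. The same holds for every closed chain, because it splits into one or more simple ones.

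Fix $i\ne j$. Since $z_{ij}$ cannot be increased, there is a chain $P$ from $j$ to $i$ with $d_{ij}+d(P)=2\sigma$. Likewise, there is a chain $Q$ from $i$ to $j$ with $d_{ji}+d(Q)=2\sigma$. As $P$ and $Q$ form a closed chain,
$$d_{ij}+d_{ji}=4\sigma-d(P)-d(Q)\le2\sigma .$$
Hence $z_{ij}+z_{ji}\ge0$, so the array is skew-symmetric. The constraints with $L=3$ give $T\le\sigma$. ∎

An arc $(i,j)$ of $G$ corresponds to the two links $x_{ij}\ge1$ and $x_{ji}\ge-1$, which we call *given* links. By Lemma 3, every completion with $T\le\sigma$ satisfies
$$x_{ij}\ge s-(L-1)\sigma\quad\text{for each route from } i \text{ to } j. \tag{2}$$
Furthermore,
$$\tau(G)=\max_{\text{circuits}}\frac{s}{L-2},\qquad\text{and}\qquad s\le(L-2)\,\tau(G)\ \text{ for each closed route.} \tag{3}$$
The maximum is taken to be zero if there is no circuit.

### 3.2 Violation-free completions

For $0<t\le1$, define
$$S(t)=\sup\left\{\frac{f-g}{f+g-1}\;:\; f\ge g\ge1\text{ are integers and }\frac{f-g}{f+g}<t\right\}.$$
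For instance, $S(t)=1/2$ if $1/3<t\le1/2$. We will use the following properties:
$$t\le S(t)<\tfrac32\,t,\qquad S(1)=1,\qquad S(t)<1\ \text{ if } t<1. \tag{4}$$
Indeed, $S(t)\ge t$ since $(f-g)/(f+g)$ can approach $t$ from below. The only positive term with $f+g\le3$ is $1/2$, which occurs only if $t>1/3$, and every other term is below $4t/3$. Finally, all terms are below one, and for $t<1$ only finitely many pairs $(f,g)$ give a term above $(1+t)/2$.

**Theorem 1.** *(a) For every regular weighting method and every $0<t\le1$,*
$$\sup\{\tau^*(G): G\text{ is a CDAG with }\tau(G)\le t\}=S(t).$$

*(b) For every regular weighting method, each CDAG $G$ has a violation-free completion with $T\le\frac32\,\tau(G)$.*

*(c) For every $n\ge9$ divisible by three, there is a CDAG $G$ on $n$ vertices with $\tau(G)>0$ such that, in any completion with*
$$T<\left(\frac32-\frac3n\right)\tau(G),$$
*every weight vector violates some pair.*

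*Proof.* **The lower bounds.** Take integers $f\ge g\ge1$ and $m\ge3$. Let $G$ be a single circuit consisting of $m$ blocks, each formed by $f$ forward steps followed by $g$ backward steps. This graph is a CDAG, and (3) gives
$$\tau(G)=\frac{m(f-g)}{m(f+g)-2}.$$

Let $v_1,\dots,v_m$ be the starting vertices of the blocks. If a completion has $T<(f-g)/(f+g-1)$, then (2) shows that $x_{v_1v_2},x_{v_2v_3},\dots,x_{v_mv_1}$ are all positive. No weight vector agrees with all of them.

If $(f-g)/(f+g)<t$, then $\tau(G)\le t$ for large $m$. Hence the supremum in (a) is at least $S(t)$. The choice $f=2$, $g=1$, $n=3m$ proves (c), since $(3/2-3/n)\,\tau(G)=1/2$ in this case.

**The upper bounds.** Two cases are immediate. If $\tau(G)=0$, take an optimal completion. Letting $\sigma\to0$ in (1) yields $y_i-y_j=x_{ij}$, so this completion is violation-free. If $t=1$, number the items in a topological order and put $x_{ij}=1$ for all $i<j$. Then $T=1=S(1)$, and (1) gives $y_i>y_j$ for all $i<j$.

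Now let $0<t<1$, $\tau(G)\le t$, and $S(t)<\sigma<1$. We show that a violation-free completion with $T\le\sigma$ exists. This finishes the proof of (a). By (4), it also proves (b) with the choice $t=\tau(G)$ and $\sigma<3t/2$.

The difficulty is that correcting the signs of the entries changes the weights. Therefore, we first restrict the completions to a set on which the signs can always be corrected, and then take a fixed point.

*Step 1: The restricted set.* Call a route *steep* if $s\ge tL$. For $i\ne j$, write $i\succ j$ if there is a steep route from $i$ to $j$. For each such pair, introduce the *steep link* $x_{ij}\ge\sigma$. Let $K$ be the set of completions with $T\le\sigma$ that satisfy all steep links. It is convex and closed. It is bounded by (2), as $G$ is connected.

To see that $K$ is non-empty, take a closed chain consisting of $L_1$ given links of total value $s_1$ and some steep links. Each steep link has value $\sigma$, so the condition of Lemma 3(b) reads
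$$s_1\le(L_1-2)\sigma. \tag{5}$$
Replace each steep link by a steep route, and apply (3) to the resulting closed route. Subtracting the inequalities $s\ge tL$ of the steep routes leads to $s_1\le(L_1-2)t$. If $L_1\ge2$, this implies (5) because $t<\sigma$. If $L_1=1$, it forces $s_1=-1$, and (5) holds because $\sigma<1$. The case $L_1=0$ is impossible.

*Step 2: The sign links.* If $\mathbf X\in K$ and $i\succ j$, then $y_i>y_j$ by (1). Due to continuity and compactness, there are constants $0<\delta\le1\le\Lambda$ such that, on the whole of $K$,
$$|x_{ij}|\le\Lambda\ \text{ and }\ |y_i-y_j|\le\Lambda\ \text{ for all } i,j,\qquad y_i-y_j\ge\delta\ \text{ if } i\succ j.$$
Put $\eta=\sigma-S(t)$, so that $0<\eta<1$, and define
$$h(z)=\begin{cases}(\eta/\Lambda)\,z & \text{if } z\ge0,\\ (\Lambda/\delta)\,z & \text{if } z<0.\end{cases}$$
The function $h$ is continuous and increasing, and $h(z)\le z$.

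For $\mathbf X\in K$ with logarithmic weights $\mathbf y$, let $\Phi(\mathbf X)$ be the set of all $\mathbf X'\in K$ that satisfy the *sign links*
$$x'_{ij}\ge h(y_i-y_j)\quad\text{for all } i\ne j.$$

*Step 3: The set $\Phi(\mathbf X)$ is non-empty.* We check the condition of Lemma 3(b) for a simple closed chain of $L$ given, steep, and sign links. Chains without a sign link have been treated in Step 1.

Suppose that the chain has at least two sign links. A sign link from $i$ to $j$ has value at most $y_i-y_j$. Any other link from $i$ to $j$ has value at most $x_{ij}$, which is below $y_i-y_j+\sigma$ by (1). The differences of $\mathbf y$ cancel along the chain, so the total value is at most $(L-2)\sigma$.

Suppose that there is exactly one sign link, going from $j$ to $i$. The rest of the chain leads from $i$ to $j$. Let it contain $L_1$ given links of total value $s_1$. The required inequality is
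$$s_1-(L_1-1)\sigma+h(y_j-y_i)\le0. \tag{6}$$

If $i\succ j$, Lemma 3(a) applied to $\mathbf X$ gives $s_1-(L_1-1)\sigma\le x_{ij}\le\Lambda$. Moreover, $h(y_j-y_i)\le h(-\delta)=-\Lambda$. Thus (6) holds.

If $i\succ j$ does not hold, replace the steep links by steep routes. The resulting route from $i$ to $j$ is not steep, hence $s_1<tL_1$. In particular, $L_1\ge1$. We claim that
$$s_1-(L_1-1)\sigma\le-\eta .$$
For $L_1=1$, this is true since $s_1=-1$. For $L_1\ge2$, it follows from $s_1\le(L_1-1)S(t)$. The latter inequality is obvious if $s_1\le0$. If $s_1>0$, it follows from the definition of $S(t)$, with $f$ and $g$ being the numbers of given links of value $1$ and $-1$, respectively; note that $g\ge1$ because $s_1<L_1$. As $h(y_j-y_i)\le h(\Lambda)=\eta$, inequality (6) holds again.

*Step 4: The fixed point.* According to Kakutani (1941), a correspondence from a non-empty compact convex subset of a Euclidean space to itself has a fixed point if its values are non-empty and convex and its graph is closed. The values of $\Phi$ are non-empty by Step 3, and they are convex. Its graph is closed because $h$ and the weighting method are continuous.

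Hence some $\mathbf X\in K$ satisfies $x_{ij}\ge h(y_i-y_j)$ for all $i\ne j$ with its own weights. Consequently, $y_i>y_j$ implies $x_{ij}>0$. If $y_i=y_j$, then both $x_{ij}$ and $x_{ji}$ are non-negative, so $x_{ij}=0$. This completion is violation-free. ∎

The smallest graph in Theorem 1(c) can be worked out by hand.

**Example 1.** Consider the CDAG formed by the circuit
$$1\to2\to3\leftarrow4\to5\to6\leftarrow7\to8\to9\leftarrow1 .$$
Its length is 9 and its surplus is 3, thus $\tau(G)=3/7$. Any two items $i,j$ cut the circuit into two routes. For an optimal completion, these give lower bounds (2) on $x_{ij}$ and $x_{ji}$ whose sum is $3-7\cdot 3/7=0$. Both bounds are therefore attained, and the only optimal completion is
$$
\mathbf X=\frac17\begin{pmatrix}
0&7&11&\mathbf 1&5&9&-1&3&7\\
-7&0&7&-3&1&5&-5&-1&3\\
-11&-7&0&-7&-3&1&-9&-5&-1\\
-1&3&7&0&7&11&\mathbf 1&5&9\\
-5&-1&3&-7&0&7&-3&1&5\\
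-9&-5&-1&-11&-7&0&-7&-3&1\\
\mathbf 1&5&9&-1&3&7&0&7&11\\
-3&1&5&-5&-1&3&-7&0&7\\
-7&-3&1&-9&-5&-1&-11&-7&0
\end{pmatrix}.
$$
In particular, $b_{14}=b_{47}=b_{71}=\alpha^{1/7}>1$: the lexicographically optimal completion creates a preference cycle from acyclic data. By the proof of Theorem 1, $\tau^*(G)=1/2$ for every regular weighting method.

### 3.3 Row-ordered completions

The completion in Theorem 1 may depend on the weighting method, and the proof gives no formula for it. A row-ordered completion serves both standard methods at once and can be written down explicitly, but it is more costly.

For $0<t\le1$, let $R(t)$ be the smallest of the numbers $1,1/3,1/5,\dots$ that is at least $t$.

**Theorem 2.** *For every $0<t\le1$,*
$$\sup\{\tau^{**}(G): G\text{ is a CDAG with }\tau(G)\le t\}=R(t).$$
*Each CDAG $G$ has a row-ordered completion with $T\le3\,\tau(G)$, and the factor 3 cannot be reduced.*

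*Proof.* Write $\sigma=R(t)=1/(2\ell-1)$ with an integer $\ell\ge1$. Then $t>1/(2\ell+1)$.

**The upper bound.** Let $\tau(G)\le t$, and let $\mathbf y$ be the logarithmic weights derived from an optimal completion by a regular method. Define
$$x'_{ij}=\sigma\,\psi\!\left(\frac{y_i-y_j}{2\sigma}\right),\qquad\text{where }\ \psi(z)=\lfloor z\rfloor+\lceil z\rceil. \tag{7}$$
The function $\psi$ is odd and non-decreasing, and $\psi(z)$ has the same sign as $z$. Hence $\mathbf X'$ is skew-symmetric and row-ordered.

For an arc $(i,j)$, inequality (1) in both directions gives $|y_i-y_j-1|<\sigma$. The argument of $\psi$ then lies strictly between $\ell-1$ and $\ell$, so $x'_{ij}=\sigma(2\ell-1)=1$. Thus $\mathbf X'$ is a completion.

The difference $\psi(z)-2z$ is zero for integers. Otherwise, it equals $1-2\{z\}$, where $\{z\}$ is the fractional part. Let $z_1+z_2+z_3=0$. If one of these numbers is an integer, then $\psi(z_1)+\psi(z_2)+\psi(z_3)=0$. If none of them is, their fractional parts add up to 1 or 2, and this sum is $\pm1$. Consequently, $T(\mathbf X')\le\sigma$.

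**The lower bound.** Let $G$ consist of two internally disjoint directed paths with a common start and a common end, having $(\ell+1)m$ and $\ell m$ arcs, where $m\geq 2$. By (3),
$$\tau(G)=\frac{m}{(2\ell+1)m-2},$$
which is at most $t$ for large $m$. Let $u_0,\dots,u_m$ cut the longer path into pieces of $\ell+1$ arcs, and let $v_0,\dots,v_m$ cut the shorter path into pieces of $\ell$ arcs. Thus $u_0=v_0$ and $u_m=v_m$.

Assume, for contradiction, that a row-ordered completion has $T<1/(2\ell-1)$. By (2),
$$x_{u_iu_{i+1}}\ge\ell+1-\ell\, T>\ell+(\ell-1)T\ge x_{v_iv_{i+1}}\qquad(0\le i<m).$$
If $x_{v_iu_i}\ge0$, then $x_{v_iv_{i+1}}\ge x_{u_iv_{i+1}}$, hence $x_{u_iu_{i+1}}>x_{u_iv_{i+1}}$. In other words, row $u_{i+1}$ is smaller than row $v_{i+1}$ in column $u_i$. As the matrix is row-ordered, $x_{v_{i+1}u_{i+1}}>0$. Starting from $x_{v_0u_0}=0$, induction leads to $x_{v_mu_m}>0$, contradicting $u_m=v_m$.

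Finally, $R(t)<3t$ for all $t$, and $R(t)/t\to3$ as $t$ decreases to $1/3$. If $\tau(G)=0$, an optimal completion is consistent and hence row-ordered. This proves the last statement. ∎

If (7) is applied to the weights in Lemma 1, the new matrix agrees in every entry with the ranking given by the procedure of Csató (2024). That ranking can therefore be retained.

### 3.4 The extent of violations near the minimal inconsistency

The lower bound of Theorem 1 guarantees only one violated pair. The following constructions show that there can be many more. They realise a prescribed pattern pair by pair, an idea borrowed from the theorem of McGarvey (1953) on majority voting.

We also use *cloning*, in the spirit of the layered examples of Csató and Rónyai (2016). Some vertices are replaced by $r$ pairwise non-adjacent copies, each of which inherits the arcs of the original. The result is again a CDAG, and $\tau$ does not change. It cannot decrease because the new graph contains the old one. It cannot increase because the rows and columns of an optimal completion can be copied.

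**Theorem 3.** *(a) Let $H$ be a tournament with a directed triangle. There is a CDAG $G$ with $\tau(G)=3/7$, containing the vertices of $H$, such that every completion with $T<\frac76\,\tau(G)$ satisfies $x_{uv}>0$ for all arcs $(u,v)$ of $H$.*

*(b) For every $\varepsilon>0$, there is a CDAG $G$ with $\tau(G)=3/7$ such that, in any completion with $T<\frac76\,\tau(G)$, every weight vector violates at least a share $1/2-\varepsilon$ of all pairs.*

*(c) The factor in (a) is the best possible. For any CDAG $G$ and any three items $u,v,z$, there is a completion with $T\le\frac76\,\tau(G)$ in which $x_{uv}$, $x_{vz}$, $x_{zu}$ are not all positive.*

*Proof.* (a) Replace each arc $(u,v)$ of $H$ by $u\to p\to p'\leftarrow v$, where $p$ and $p'$ are new vertices. The result is a CDAG. A circuit consists of $m\ge3$ such pieces, hence
$$\frac{s}{L-2}\le \frac{m}{3m-2}\le\frac37 ,$$
with equality for a directed triangle of $H$. Thus $\tau(G)=3/7$ and $\frac76\,\tau(G)=1/2$. If $T<1/2$, then (2) gives $x_{uv}\ge1-2T>0$.

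(b) We may assume $\varepsilon<1/2$. According to Erdős and Moon (1965), for all large $k$ there is a tournament $H$ on $k$ vertices such that every linear order contradicts at least $(1/2-\varepsilon/2)\binom k2$ arcs. This tournament is not transitive, so it has a directed triangle. Apply the construction in (a), and replace each vertex of $H$ by $r$ copies.

Take a completion with $T<1/2$ and any weight vector. Each of the $r^k$ ways to select one copy of every vertex reproduces $H$, and hence contains at least $(1/2-\varepsilon/2)\binom k2$ violated pairs. A pair of copies of different vertices occurs in $r^{k-2}$ selections. Therefore, at least $(1/2-\varepsilon/2)\binom k2r^2$ pairs are violated. As $n=kr+k(k-1)$, the corresponding share tends to $(1/2-\varepsilon/2)(k-1)/k$ when $r\to\infty$. This exceeds $1/2-\varepsilon$ for large $k$.

(c) Put $\sigma=\frac76\,\tau(G)$. If $\sigma\ge1$, use the completion defined by a topological order in the proof of Theorem 1. Let $\sigma<1$, and assume that the three entries are positive in every completion with $T\le\sigma$.

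Then the link $x_{vu}\ge0$ cannot be added to the given links. By Lemma 3, there is a route from $u$ to $v$ with $s>(L-1)\sigma$. Such routes also exist from $v$ to $z$ and from $z$ to $u$.

In an optimal completion, the three entries are positive and their sum is at most $\tau(G)<1$. By (2), a route with only forward steps would make the corresponding entry at least one. Hence each of the three routes has a backward step. Its surplus is positive, so its length is at least three.

Together, the routes form a closed route of length $L\ge9$. By (3), its surplus satisfies
$$(L-3)\sigma<s\le(L-2)\,\tau(G)\le\tfrac76(L-3)\,\tau(G)=(L-3)\sigma,$$
which is a contradiction. ∎

For optimal completions, even the values of the estimated entries can be prescribed. Thus the bound $T\le1$ in Lemma 1 is essentially the only restriction on their principal submatrices.

**Theorem 4.** *(a) Let $\mathbf M=[m_{uv}]$ be a rational skew-symmetric matrix with $T(\mathbf M)<1$. There is a CDAG such that $\mathbf M$ is a principal submatrix of each of its optimal completions.*

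*(b) For every $\varepsilon>0$, there is a CDAG such that both the eigenvector and the logarithmic least squares weights of its lexicographically optimal completion violate at least a share $1-\varepsilon$ of all pairs.*

*Proof.* (a) Choose an integer $q\ge2$ such that $q\mathbf M$ is integral and $t=1-1/q\ge T(\mathbf M)$. Take the indices of $\mathbf M$ as vertices. For each ordered pair $u\ne v$, add a route from $u$ to $v$ through new inner vertices, with $g$ backward steps and
$$f=q\,m_{uv}+(2q-1)g-(q-1)$$
forward steps. Here $g\ge1$ is chosen so large that $f\ge1$. Every added route contains steps in both directions, so the resulting graph $G$ is a CDAG.

By the choice of $f$, the route from $u$ to $v$ satisfies $s-Lt=m_{uv}-t$. Traversed from $v$ to $u$, it satisfies
$$s-Lt=m_{vu}-(2L-1)t\le m_{vu}-t .$$
A circuit of $G$ consists of $p\ge2$ added routes. By Lemma 3(a), the corresponding entries of $\mathbf M$ add up to at most $(p-2)t$. Hence the circuit satisfies
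$$s-Lt\le(p-2)t-pt=-2t .$$
Equality holds for the circuit formed by the routes of $(u,v)$ and $(v,u)$. Consequently, $\tau(G)=t$ by (3).

In an optimal completion, (2) gives $x_{uv}\ge m_{uv}$ and $x_{vu}\ge m_{vu}$. Thus $x_{uv}=m_{uv}$.

(b) Define $\mathbf M$ on the items $0,1,\dots,k$ by
$$m_{u0}=\frac{u}{2k}\quad(1\le u\le k),\qquad m_{uv}=\gamma\quad(1\le u<v\le k).$$
If $\gamma=0$, rows $1,\dots,k$ differ only in column 0, so both methods give $w_1<\dots<w_k$. By continuity, the same holds for some rational $0<\gamma<1/2$, which we fix. Then $T(\mathbf M)<1$, and all pairs among the items $1,\dots,k$ are violated.

Take the graph from (a), and replace each of the items $0,\dots,k$ by $r$ copies. Its lexicographically optimal completion has the following properties:

- The entry between a copy of $u$ and a copy of $v\ne u$ is $m_{uv}$, by the argument in (a).
- Two copies of the same item have entry zero and equal weights, since the completion is unique and exchanging them leaves the graph unchanged.
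- All entries are bounded independently of $r$ by (2), and so are all weight ratios by (1).

The number of the remaining items does not depend on $r$. Hence the mean of the row of a copy of $u$ converges to the mean of row $u$ in $\mathbf M$ as $r\to\infty$.

For the eigenvector method, scale the largest weight to one, and let $w_u$ be the common weight of the copies of $u$. Then
$$\frac{\lambda_{\max}}{r}\,w_u=\sum_{v=0}^k\alpha^{m_{uv}}w_v+O(1/r).$$
Every limit point of $(w_0,\dots,w_k)$ is thus a positive eigenvector of $[\alpha^{m_{uv}}]$, that is, a multiple of its Perron vector.

Therefore, if $r$ is large, both methods rank each copy of $u$ strictly below each copy of $v$ for all $1\le u<v\le k$, although $m_{uv}>0$. The share of these pairs tends to $k(k-1)/(k+1)^2$, which exceeds $1-\varepsilon$ for large $k$. ∎

## 4 Conclusions

We have examined whether the ordinal guarantee of the lexicographically optimal completion can cover the estimated entries, too. For acyclic preferences of equal intensity, the answer depends on the factor by which the inconsistency $T$ may exceed its minimum:

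1. Under the lexicographically optimal completion itself, the two standard weight vectors may contradict almost all entries.
2. Below 7/6, any intransitive tournament can be forced, and almost half of the pairs may be violated by every weight vector.
3. The smallest factor that always allows a violation-free completion is 3/2, for each regular weighting method.
4. The smallest factor that always allows a row-ordered completion is 3.

The ranking proposed by Csató (2024) still respects all judgements of the decision-maker. However, the matrix behind this ranking should not be read as a set of preferences that agree with it. If such a matrix is needed, formula (7) provides one.

The assumption of equal intensities cannot be dropped. Take a directed path $1\to2\to\dots\to n-1$ with $n\ge4$, whose known logarithmic entries equal a small $\gamma>0$. Add the known entries $x_{n-1,n}=1$ and $x_{1n}=\gamma$. These preferences are acyclic, and the minimal inconsistency is $(1+(n-3)\gamma)/(n-2)$ by Lemma 3. A violation-free completion must have $x_{1,n-1}>0$, hence $T>1-\gamma$. The ratio of the two values tends to $n-2$ as $\gamma\to0$, so no constant factor exists.

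Some questions remain open. Our proof of Theorem 1(b) is not constructive, and we do not know whether the factor 3/2 can be achieved in polynomial time. It would also be useful to find the exact factors for a fixed number of items, and to see how often the optimal completions of real data contain preference cycles.
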